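# A Short Proof of Wild Bootstrap Validity for Kernel Conditional Independence Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the wild bootstrap theorem of Pogodin, Schrab, Li, Sutherland and Gretton (2024) for the KCI, CIRCE and SplitKCI tests. The original proof combines minimax rates for kernel ridge regression in RKHS norm with limit theorems for bootstrapped V-statistics. We replace both by second-moment computations and one application of the central limit theorem in $\mathbb R^d$. The argument needs no eigenvalue decay, no smoothness beyond a well-specified regression, and fewer training points. It also gives the bias bounds of the same paper, with smaller constants.

## 1 Introduction

A conditional independence (CI) test asks whether two variables $A$ and $B$ remain related once a third variable $C$ is known. The Kernel-based Conditional Independence (KCI) test (Zhang et al., 2011) regresses features of $A$ and of $B$ on $C$ and measures the covariance of the residuals. CIRCE (Pogodin et al., 2023) omits one of the regressions, and SplitKCI (Pogodin et al., 2024) fits each of them twice on disjoint data.

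The null distributions of these statistics are unknown, so thresholds are simulated by attaching random signs to the observations. Pogodin et al. (2024, Section 6.1) proved that this *wild bootstrap* is valid despite the regression errors, provided the training sample is much larger than the test sample. Their proof draws on two substantial theories: optimal RKHS-norm learning rates (Li et al., 2022, 2024), and the bootstrap for degenerate V-statistics (Chwialkowski et al., 2014).

We show that neither is needed. The statistic sees a regression only through its predictions at held-out points. With $m$ training points and ridge parameter $\lambda$, a few lines bound the mean squared prediction error by a multiple of $\lambda+1/(m\lambda)$. This bound is crude, but under the hypotheses of the original theorem it is already $o(1/n)$, where $n$ is the test sample size. The triangle inequality then removes the regressions. What remains is the squared norm of an i.i.d. sum, and random signs do not change its covariance.

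Our main result, Theorem 5, contains the original theorem for all three statistics. Its whole proof is in Appendices A.1 and A.3.

**Notation.** The null $\mathfrak H_0$ is $A\perp\!\!\!\perp B\mid C$, and the alternative $\mathfrak H_1$ is its negation. Unmarked norms are Hilbert space norms, and Hilbert–Schmidt norms for operators. We write $\|\cdot\|_{\rm op}$ for the operator norm.

Section 2 reviews earlier work. Section 3 sets up the dependence measure and states the regression bound. Section 4 defines the statistics and bounds their bias, Section 5 treats the wild bootstrap, and Section 6 discusses scope. Proofs are in Appendix A.

## 2 Related work

Our comparison of the statistic with a version that uses the true regressions is taken from Pogodin et al. (2024), who adapt it from Chwialkowski et al. (2014). The closest earlier simplification is that of Fernández and Rivera (2022). They avoid V-statistic expansions by working with random elements of a Hilbert space and truncating to finitely many coordinates, and they apply this to a CI test with scalar residuals. We use the same classical truncation. We avoid a separate conditional limit theorem by treating several bootstrap replicates jointly, an idea that goes back to Hoeffding (1952); see also Bücher and Kojadinovic (2019).

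That prediction error is the relevant measure of regression quality is known from Shah and Peters (2020), and for Hilbert-valued residuals from Lundborg et al. (2022) and Bergen et al. (2026). Zhang et al. (2024) and Miyazaki and Uematsu (2025) justify multiplier bootstraps for related cross-fitted statistics under conditions on a product of estimation errors. The latter obtain uniform level control through a uniform conditional central limit theorem in Hilbert space. He et al. (2025) relate the Type I error of KCI to its regression errors. Applying such results requires a further analysis of the regression method. Our proof includes that step.

For ridge regression, Mourtada and Rosasco (2022) give an elementary analysis in expectation using exchangeability and operator convexity. Lemma 2 starts from the same bias–variance decomposition. Because a weaker bound suffices here, we need only the standard Hilbert–Schmidt comparison of empirical and population covariances (as in De Vito et al., 2005). The individual tools are thus classical. Our contribution is to show that they suffice for the full theorem.

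## 3 Measuring conditional dependence with kernels

Throughout, $k_a,k_b,k_c$ are measurable kernels bounded by 1, with separable RKHSs $\mathcal H_a,\mathcal H_b,\mathcal H_c$ and feature maps $\phi_a,\phi_b,\phi_c$. The conditional mean embeddings (CMEs) are $\mu_A(C)=\mathbb E[\phi_a(A)\mid C]$ and $\mu_B(C)=\mathbb E[\phi_b(B)\mid C]$. For fixed bounded functions $f$ and $g$ with values in $\mathcal H_a$ and $\mathcal H_b$, let
$$
\xi(f,g)=(\phi_a(A)-f(C))\otimes\phi_c(C)\otimes(\phi_b(B)-g(C)),\qquad \mathfrak C(f,g)=\mathbb E\,\xi(f,g).
$$
The KCI operator is $\mathfrak C_{\rm KCI}=\mathfrak C(\mu_A,\mu_B)$. The true residuals are centred given $C$, so expanding the product gives
$$
\mathfrak C(f,g)=\mathfrak C_{\rm KCI}+\mathbb E\big[(f-\mu_A)(C)\otimes\phi_c(C)\otimes(g-\mu_B)(C)\big].\tag{1}
$$

Under $\mathfrak H_0$ the true residuals are also independent given $C$, so $\mathfrak C_{\rm KCI}=0$. For the converse we assume, as Pogodin et al. (2024, Section 4) do, that the kernels are $L^2$-universal, so that each RKHS is dense in $L^2$ of the corresponding marginal. This is used only to show that $\mathfrak C_{\rm KCI}\ne0$ under $\mathfrak H_1$.

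### 3.1 Prediction error of kernel ridge regression

From $m$ i.i.d. pairs $(a_i,c_i)$ and a deterministic $\lambda>0$, kernel ridge regression estimates $\mu_A$ by
$$
\hat\mu_A(c)=\sum_{i=1}^m w_i(c)\,\phi_a(a_i),\qquad w(c)=(K+m\lambda I)^{-1}\big(k_c(c_i,c)\big)_{i=1}^m,\tag{2}
$$
where $K_{ij}=k_c(c_i,c_j)$. We write $\bar\mu_A(c)=\mathbb E\,\hat\mu_A(c)$ for its mean over training samples. Everything said about $A$ in this subsection applies equally to $B$.

**Assumption 1 (Well-specified CMEs).** There are Hilbert–Schmidt operators $M_A,M_B$ such that $\mu_A(C)=M_A\phi_c(C)$ and $\mu_B(C)=M_B\phi_c(C)$ almost surely.

**Lemma 2 (Prediction error).** *Under Assumption 1, let $C$ be independent of the training sample and put $\rho=\lambda/4+m^{-1/2}$. Then*
$$
\mathbb E\|\hat\mu_A(C)-\mu_A(C)\|^2\le\rho\|M_A\|^2+\frac1{4m\lambda},\qquad
\mathbb E\|\bar\mu_A(C)-\mu_A(C)\|^2\le\rho\|M_A\|^2 .
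$$

The proof is in Appendix A.1.

### 3.2 Comparison with the original assumptions

Let $s_j$ be the nonzero eigenvalues of $\Sigma=\mathbb E[\phi_c(C)\otimes\phi_c(C)]$, with orthonormal eigenvectors $u_j\in\mathcal H_c$. Pogodin et al. (2024) assume the decay $s_j=O(j^{-1/p})$ for some $p\in(0,1]$. They also assume a source condition with exponent $\beta\in[1,2]$: for some $h_j\in\mathcal H_a$,
$$
\mu_A(C)=\sum_j s_j^{(\beta-1)/2}u_j(C)\,h_j\ \text{ in }L^2,\qquad \|\mu_A\|_\beta^2:=\sum_j\|h_j\|^2<\infty,\tag{SRC}
$$
and likewise for $\mu_B$. Since $s_j\le1$, this implies Assumption 1, with $M_A=\sum_js_j^{(\beta-1)/2}h_j\otimes u_j$ and $\|M_A\|\le\|\mu_A\|_\beta$.

Their proofs use the rate-optimal ridge parameter $\lambda=m^{-1/(\beta+p)}$. For this choice, comparing exponents gives
$$
\max\Big\{\lambda,\ \frac1{m\lambda},\ m^{-1/2}\Big\}\le m^{-r},\qquad r:=\frac{\beta-1}{\beta+p}<\frac12 .\tag{3}
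$$
We never use the eigenvalue decay.

## 4 KCI, CIRCE and SplitKCI

All three measures are inner products of two estimated operators.

**Definition 3 (Pogodin et al., 2024).** Let $T=\langle\mathfrak C(\hat f_1,\hat g_1),\mathfrak C(\hat f_2,\hat g_2)\rangle$, where

- for KCI, $\hat f_1=\hat f_2=\hat\mu_A$ and $\hat g_1=\hat g_2=\hat\mu_B$;
- for CIRCE, $\hat f_1=\hat f_2=0$ and $\hat g_1=\hat g_2=\hat\mu_B$;
- for SplitKCI, $\hat f_1,\hat f_2$ estimate $\mu_A$ from the two halves of its training sample, and $\hat g_1,\hat g_2$ do the same for $\mu_B$.

The two training samples have sizes $m_A$ and $m_B$. Under the null, $b=\mathbb E\,T$ is the bias caused by regression. Lemma 2 recovers the bounds on it given by Pogodin et al. (2024, Section 5.1). The bootstrap theorem does not depend on these bounds.

**Theorem 4 (Bias).** *Assume $\mathfrak H_0$ and (SRC). Let the two training samples be independent, and let each regression on $m$ points use $\lambda=m^{-1/(\beta+p)}$. Then*
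$$
b_{\rm KCI}\le\Big(\tfrac54\|\mu_A\|_\beta^2+\tfrac14\Big)\Big(\tfrac54\|\mu_B\|_\beta^2+\tfrac14\Big)(m_Am_B)^{-r},
$$
$$
b_{\rm SplitKCI}\le\tfrac{25}8\,\|\mu_A\|_\beta^2\,\|\mu_B\|_\beta^2\,(m_Am_B)^{-r}.
$$

*Proof idea.* By (1), the bias is at most a product of two prediction errors. Splitting replaces $\hat\mu$ by $\bar\mu$ in this product, which removes the variance terms. Details are in Appendix A.2.

In the original notation this gives $K_1=K_2=1/4$, and $25/8$ in place of $4$.

## 5 Statistical testing with the wild bootstrap

As in the original analysis, the test sample consists of $n$ i.i.d. triples independent of the training data. Let $\xi_i(f,g)$ denote $\xi(f,g)$ evaluated at the $i$th triple. For $q\in\{\pm1\}^n$, define
$$
\widehat V(q)=\frac1{n^2}\sum_{i,j=1}^n q_iq_j\,\big\langle\xi_i(\hat f_1,\hat g_1),\,\xi_j(\hat f_2,\hat g_2)\big\rangle .
$$
Inner products of tensors factorise, so this is the original statistic $n^{-2}1_n^\top[(qq^\top)\odot\widehat K_A^c\odot K_C\odot\widehat K_B^c]1_n$, where $\widehat K^c_A,\widehat K^c_B$ contain the inner products of the estimated residuals. The test statistic is $\widehat V=\widehat V(1_n)$. A bootstrap replicate is $\widehat V^*=\widehat V(q)$, where $q$ has i.i.d. Rademacher entries independent of all data.

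**Theorem 5 (Wild bootstrap).** *Consider KCI, CIRCE or SplitKCI under Assumption 1. Suppose that the sample size and ridge parameter of every regression used satisfy*
$$
\lambda+\frac1{m\lambda}=o(1/n).\tag{4}
$$

*(i) Under $\mathfrak H_0$, $n\widehat V$ and $n\widehat V^*$ converge in distribution to the same random variable $W$. More generally, for any fixed number $L$ of replicates with independent signs, $n(\widehat V,\widehat V_1^*,\dots,\widehat V_L^*)$ converges in distribution to $L+1$ independent copies of $W$.*

*(ii) Under $\mathfrak H_1$, $\widehat V^*\to0$ and $\widehat V\to\|\mathfrak C_{\rm KCI}\|^2>0$ in probability.*

The original theorem assumes the conditions of Section 3.2 with $\beta>1$, and that $m_A$ and $m_B$ dominate $n^{(\beta+p)/(\beta-1)}$. The latter says that $m^{-r}=o(1/n)$, which implies (4) by (3). Constant factors in $\lambda$ and halving of the samples do not affect this. **Theorem 5 therefore contains the original theorem.**

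It also covers $\beta=1$. With $\lambda=m^{-1/2}$ it needs only $m/n^2\to\infty$, whereas the original exponent is at least $2+p$ and diverges as $\beta\downarrow1$.

The joint convergence in (i) yields validity conditionally on the data, and for the Monte Carlo $p$-value $\hat p=(1+\#\{l:\widehat V^*_l\ge\widehat V\})/(L+1)$.

**Corollary 6 (Level and power).** *In the setting of Theorem 5, let $\alpha\in(0,1)$.*

*(i) Under $\mathfrak H_0$, $\mathbb E[\psi(n\widehat V^*)\mid\text{data}]\to\mathbb E\psi(W)$ in probability for every bounded continuous $\psi$. If $W$ is not almost surely zero, then $\mathbb P(\hat p\le\alpha)\to\lfloor\alpha(L+1)\rfloor/(L+1)\le\alpha$.*

*(ii) Under $\mathfrak H_1$, $\mathbb P(\hat p\le\alpha)\to1$ whenever $L+1\ge1/\alpha$.*

Both results are proved in Appendix A.3.

## 6 Discussion

The wild bootstrap theorem and the bias bounds for SplitKCI follow from one elementary estimate of prediction error. Eigenvalue decay and extra smoothness entered the original proofs to control the regressions in RKHS norm, which the statistics do not require.

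Like the original theorem, Theorem 5 is pointwise in the distribution and concerns held-out data and deterministic tuning. It does not cover cross-validated ridge parameters or data-driven split ratios. We also do not claim that (4) is sharp. For statistics with two regressions, the product-rate results in Section 2 indicate that a longer argument can allow smaller training samples.

## Appendix A. Proofs

### A.1 Prediction error

*Proof of Lemma 2.* Drop the subscript $A$, and write
$$
x=\phi_c(C),\quad x_i=\phi_c(c_i),\quad \varepsilon_i=\phi_a(a_i)-Mx_i,\quad \hat\Sigma=\frac1m\sum_ix_i\otimes x_i,\quad R=(\hat\Sigma+\lambda)^{-1}.
$$
Since $t/(t+\lambda)^2\le1/(4\lambda)$ for $t\ge0$, we have $\|R\hat\Sigma R\|_{\rm op}\le1/(4\lambda)$. Also $\|\lambda R\|_{\rm op}\le1$.

The numbers $w_i=\langle x_i,Rx\rangle/m$ satisfy $\sum_iw_ix_i=\hat\Sigma Rx=x-\lambda Rx$. Taking the inner product with each $x_j$ shows that they are the weights $w_i(C)$ of (2). Hence
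$$
\hat\mu(C)-\mu(C)=\sum_iw_i\varepsilon_i-\lambda MRx.\tag{5}
$$

Given $C,c_1,\dots,c_m$, the $\varepsilon_i$ are independent and centred, with second moments at most 1. The two terms of (5) are therefore orthogonal in mean square, and
$$
\mathbb E\Big\|\sum_iw_i\varepsilon_i\Big\|^2\le\mathbb E\sum_iw_i^2=\frac1m\,\mathbb E\langle x,R\hat\Sigma Rx\rangle\le\frac1{4m\lambda}.
$$
For the second term, average over $C$ first and write $\Sigma=\hat\Sigma+(\Sigma-\hat\Sigma)$:
$$
\mathbb E\|\lambda MRx\|^2=\lambda^2\,\mathbb E\operatorname{tr}(MR\Sigma RM^*)\le\|M\|^2\Big(\frac\lambda4+\mathbb E\|\Sigma-\hat\Sigma\|\Big)\le\rho\|M\|^2 .
$$
The last step uses $\mathbb E\|\Sigma-\hat\Sigma\|^2\le1/m$, which holds because $\hat\Sigma$ averages $m$ i.i.d. terms with mean $\Sigma$ and norm at most 1. This proves the first bound. The second follows by Jensen's inequality, since (5) gives $\bar\mu(C)-\mu(C)=-\mathbb E[\lambda MRx\mid C]$. ∎

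### A.2 Bias

*Proof of Theorem 4.* Under $\mathfrak H_0$, (1) and the Cauchy–Schwarz inequality give, for fixed $f$ and $g$,
$$
\|\mathfrak C(f,g)\|^2\le\mathbb E\|(f-\mu_A)(C)\|^2\;\mathbb E\|(g-\mu_B)(C)\|^2 .\tag{6}
$$
By (3), a regression on $m$ points has $\rho\le\frac54m^{-r}$ and $\frac1{4m\lambda}\le\frac14m^{-r}$.

For KCI, apply (6) to $(\hat\mu_A,\hat\mu_B)$, average over the two independent training samples, and use the first bound of Lemma 2.

For SplitKCI, $T$ is affine in each of four independent estimates. Thus $\mathbb E\,T=\|\mathfrak C(\bar\mu_A,\bar\mu_B)\|^2$, where the means refer to half-samples. Now (6) and the second bound of Lemma 2 give the claim with constant $(\frac54\cdot2^r)^2\le\frac{25}8$. ∎

The original argument bounds $\bar\mu-\mu$ using the approximation error of the population ridge solution. Under random design that solution generally differs from $\bar\mu$. Lemma 2 bounds $\bar\mu-\mu$ directly.

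### A.3 Wild bootstrap

*Proof of Theorem 5.* Let $f=0$ for CIRCE and $f=\mu_A$ otherwise. The vectors $\xi_i=\xi_i(f,\mu_B)$ are i.i.d. with $\|\xi_i\|\le4$, and $\mathbb E\,\xi_i=\mathfrak C_{\rm KCI}$ by (1). For $s=1,2$, put
$$
S(q)=\frac1{\sqrt n}\sum_iq_i\xi_i,\qquad \widehat S_s(q)=\frac1{\sqrt n}\sum_iq_i\,\xi_i(\hat f_s,\hat g_s),
$$
so that $n\widehat V(q)=\langle\widehat S_1(q),\widehat S_2(q)\rangle$.

**Removing the regressions.** At a test point, let $d_A=\|\hat f_s(C)-f(C)\|$ and $d_B=\|\hat g_s(C)-\mu_B(C)\|$. Since $m^{-1/2}\le\lambda+1/(m\lambda)$, Lemma 2 and (4) show that $\mathbb E\,d_A^2$ and $\mathbb E\,d_B^2$ are $o(1/n)$. (For CIRCE, $d_A=0$.) The residual factors of $\xi_i$ have norm at most 2. Expanding the tensor product and using the triangle and Cauchy–Schwarz inequalities,
$$
\mathbb E\max_q\|\widehat S_s(q)-S(q)\|\le\sqrt n\;\mathbb E[2d_A+2d_B+d_Ad_B]\to0 .\tag{7}
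$$
The summands $q_i\xi_i$ are centred when $q$ is Rademacher, and also when $q=1_n$ under $\mathfrak H_0$. In both cases $\mathbb E\|S(q)\|^2\le16$, so (7) gives
$$
n\widehat V(q)=\|S(q)\|^2+o_P(1)=O_P(1).\tag{8}
$$

**Part (i).** Let $q^0=1_n$ and let $q^1,\dots,q^L$ be the bootstrap signs. Choose an orthonormal eigenbasis $(e_k)$ of $\mathbb E[\xi_1\otimes\xi_1]$. Its eigenvalues $\nu_k\ge0$ sum to $\mathbb E\|\xi_1\|^2\le16$. The variables $q_1^l\langle\xi_1,e_k\rangle$, indexed by $(l,k)$, are centred and uncorrelated, with variances $\nu_k$. For fixed $N$, the multivariate central limit theorem therefore gives
$$
\Big(\sum_{k\le N}\langle S(q^l),e_k\rangle^2\Big)_{l=0}^L\ \xrightarrow{d}\ \Big(\sum_{k\le N}\nu_kZ_{lk}^2\Big)_{l=0}^L,
$$
with $Z_{lk}$ i.i.d. standard normal. In each coordinate, on either side and for every $n$, the omitted terms $k>N$ are nonnegative with total mean $\sum_{k>N}\nu_k$. Restoring them changes the expectation of a bounded Lipschitz function by $O(\sum_{k>N}\nu_k)$, uniformly in $n$. Hence the convergence also holds for $N=\infty$. With (8), this proves (i) for $W=\sum_k\nu_kZ_{0k}^2$.

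**Part (ii).** By (8), $\widehat V^*=O_P(1/n)$. Next, $\mathbb E\|n^{-1/2}S(1_n)-\mathfrak C_{\rm KCI}\|^2\le16/n$, so (7) gives $\widehat V\to\|\mathfrak C_{\rm KCI}\|^2$ in probability.

Positivity of the limit is the usual density argument (Daudin, 1980; Zhang et al., 2011). If $\mathfrak C_{\rm KCI}=0$, pairing it with $u\otimes w\otimes v$ gives
$$
\mathbb E\big[w(C)\operatorname{Cov}(u(A),v(B)\mid C)\big]=0\qquad\text{for all }u\in\mathcal H_a,\ w\in\mathcal H_c,\ v\in\mathcal H_b .
$$
These functions are bounded, and the left side is $L^2$-continuous in each function when the other two are bounded. By universality we may replace them, one at a time, by arbitrary indicators. Then all indicators of $A$ and of $B$ have conditional covariance zero almost surely, which is $\mathfrak H_0$. ∎

The approximating sum $S(q)$ does not depend on which CME estimates are paired. The proof therefore also covers SplitKCI with only one regression split, and its symmetrised versions, which are averages over pairings.

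*Proof of Corollary 6.* Under $\mathfrak H_0$, let $Y_n=\mathbb E[\psi(n\widehat V^*)\mid\text{data}]$. Replicates are independent given the data, so Theorem 5(i) gives
$$
\mathbb E\,Y_n\to\mathbb E\psi(W),\qquad \mathbb E\,Y_n^2=\mathbb E\big[\psi(n\widehat V_1^*)\,\psi(n\widehat V_2^*)\big]\to(\mathbb E\psi(W))^2 .
$$
Thus $Y_n\to\mathbb E\psi(W)$ in mean square. If some $\nu_k>0$, then $W$ has no atoms, so its independent copies almost surely have no ties. By the continuous mapping theorem and symmetry, $(L+1)\hat p$ converges to the uniform law on $\{1,\dots,L+1\}$. Under $\mathfrak H_1$, Theorem 5(ii) gives $\hat p=1/(L+1)$ with probability tending to one. ∎

## References

L. Bergen, D. Sejdinovic and V. Didelez. The generalised kernel covariance measure. arXiv:2604.03721, 2026.

A. Bücher and I. Kojadinovic. A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. *Journal of Theoretical Probability*, 32, 2019.

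K. Chwialkowski, D. Sejdinovic and A. Gretton. A wild bootstrap for degenerate kernel tests. *NeurIPS*, 2014.

J.-J. Daudin. Partial association measures and an application to qualitative regression. *Biometrika*, 67, 1980.

E. De Vito, L. Rosasco, A. Caponnetto, U. De Giovannini and F. Odone. Learning from examples as an inverse problem. *JMLR*, 6, 2005.

T. Fernández and N. Rivera. A general framework for the analysis of kernel-based tests. arXiv:2209.00124, 2022.

Z. He, R. Pogodin, Y. Li, N. Deka, A. Gretton and D. J. Sutherland. On the hardness of conditional independence testing in practice. *NeurIPS*, 2025. arXiv:2512.14000.

W. Hoeffding. The large-sample power of tests based on permutations of observations. *Annals of Mathematical Statistics*, 23, 1952.

Z. Li, D. Meunier, M. Mollenhauer and A. Gretton. Optimal rates for regularized conditional mean embedding learning. *NeurIPS*, 2022. arXiv:2208.01711.

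Z. Li, D. Meunier, M. Mollenhauer and A. Gretton. Towards optimal Sobolev norm rates for the vector-valued regularized least-squares algorithm. *JMLR*, 25, 2024.

A. R. Lundborg, R. D. Shah and J. Peters. Conditional independence testing in Hilbert spaces with applications to functional data analysis. *Journal of the Royal Statistical Society, Series B*, 84, 2022.

R. Miyazaki and Y. Uematsu. Testing conditional independence via the spectral generalized covariance measure: beyond Euclidean data. arXiv:2511.15453, 2025.

J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

R. Pogodin, N. Deka, Y. Li, D. J. Sutherland, V. Veitch and A. Gretton. Efficient conditionally invariant representation learning. *ICLR*, 2023.

R. Pogodin, A. Schrab, Y. Li, D. J. Sutherland and A. Gretton. Practical kernel tests of conditional independence. arXiv:2402.13196, 2024. Section numbers refer to the revised version.

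R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48, 2020.

K. Zhang, J. Peters, D. Janzing and B. Schölkopf. Kernel-based conditional independence test and application in causal discovery. *UAI*, 2011.

Y. Zhang, L. Huang, Y. Yang and X. Shao. Doubly robust conditional independence testing with generative neural networks. arXiv:2407.17694, 2024.
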